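# Domain-aware Federated Distillation Has a Phase Transition at $K$ Pseudo Samples per Real Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

Domain-aware federated distillation trains one generator against the discriminators of $K$ clients and distills the local models on its samples. The discriminator loss contains a ratio $\nu$ of pseudo to real samples, which existing analyses set to one. We ask how large $\nu$ must be when the discriminators have finite capacity but can represent the student's loss. The threshold is $\nu=K$.

With $\tau=K/\nu$ fixed and $K\to\infty$, the worst-case approximation factor of the student at equilibrium tends to $\frac{-\ln(1-\tau)}{\tau(1-\tau)}$ for $\tau<1$. It is asymptotic to $\frac12\ln K$ for $\tau=1$, and has order $(K/\ln K)^{\tau-1}$ for $\tau>1$. At $\nu=1$ it is exponential in $K$, with base about $2.38$. Below the threshold, the student can misclassify a fraction $1-\nu/K$ of the data even though a nearly perfect student exists, and no rule at the server prevents this. Above it, we obtain a heterogeneity-free generalization bound that requires neither exact density ratios nor a generator close to the data.

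## 1. Introduction

Federated learning trains a shared model on data that stay with the clients [10]. When the clients' distributions differ, averaging parameters can work poorly, and federated distillation instead fits a student to the predictions of the local models [7, 16].

Wang *et al*. [14] introduced DaFKD, which weights each prediction by the output of a local domain discriminator. The discriminators are trained against a common generator, which also supplies the distillation data. Their analysis bounds the ensemble's risk with a factor $K+1$. Jang *et al*. [6] removed this factor in FedGO by weighting with the discriminators' odds.

Both analyses assume that every discriminator computes an exact density ratio. Passing from the ensemble to the student also requires the generated data to resemble the real data. The adversarial game does not ensure this: contrary to Theorem 1 of [14], its optimal generator is generally not the global distribution (Section 4.1).

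We study the game at its actual equilibrium, with discriminators that may be far from any density ratio. The outcome depends on the size of the pseudo dataset, a parameter that appears in Eq. (2) of [14] but not in its theory. Our contributions are:

- We determine the student's worst-case approximation factor on both sides of a phase transition and at the critical point. The transition occurs when each client's pseudo dataset is as large as the real dataset of the whole federation.
- We show that the fraction of data that can be lost is asymptotically $\max\{0,1-\nu/K\}$. The lower bound holds for every rule that selects the student.
- Above the threshold, we bound the student's risk with the pooled-sample rate $\sqrt{d/(Km)}$, leading constant $1+O(K/\nu)$, and no discrepancy term.
- We show that a perfect generator cannot replace the adversarial one in this guarantee, under either DaFKD or FedGO weights.

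## 2. Related Work

**Federated Distillation.** The bounds for uniform ensembles in [7, 16] contain discrepancies between local and global distributions. DaFKD [14] and FedGO [6], the works closest to ours, avoid these terms for the ensemble by assuming optimal discriminators. Weighting predictors by source densities goes back to Mansour *et al*. [9], and Cortes *et al*. [1] learn such weights with a domain classifier trained on all sources. We analyze the student directly.

**Adversarial Training with Several Discriminators.** With optimal discriminators, the average of the losses of [3] is optimized by the Jensen–Shannon centroid, which generally differs from the mixture [11]. Zhang *et al*. [15] observed a bias toward patterns shared by the clients, and recovered the mixture by aggregating odds. We ask when the uncorrected generator is good for distillation.

**Moment Matching and Unbalanced Discrimination.** Restricted discriminators enforce moment conditions [8], an idea also central to multiaccuracy and multicalibration [5]. The ratio of artificial to real samples is a standard parameter in noise-contrastive estimation [4], and Fithian and Hastie [2] study logistic regression as the weight of background samples tends to infinity. We borrow these ideas. The threshold at $K$ comes from the coupling of $K$ discriminators through one generator and, to our knowledge, has not appeared before.

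## 3. Methodology

### 3.1. Problem Formulation

There are $K\ge2$ clients, all participating, with distributions $p_k$ and mixture $p=\frac1K\sum_kp_k$. The input space $\mathcal X$ and the student class $\mathcal H$ are finite. No bound depends on their cardinalities.

Client $k$ has a teacher with soft predictions $s_k(y\mid x)$, which need not belong to $\mathcal H$. For a loss $\ell\ge0$, define

$$t_{k,h}(x)=\sum_y s_k(y\mid x)\,\ell(h(x),y),\qquad R(h)=\frac1K\sum_k\mathbb E_{p_k}t_{k,h},\qquad R^*=\min_{h\in\mathcal H}R(h).\tag{1}$$

We scale $\ell$ so that $t_{k,h}\in[0,1]$. If each teacher is correct on its own domain, then $R(h)$ equals the global risk $\mathcal L_p(h)$.

### 3.2. Domain Discriminator

Discriminator $k$ outputs $f_k=1/(1+e^{-a_k})$. Its logit $a_k$ ranges over a linear space $V_k$ of functions containing the constants. We call $V_k$ the *head*, since it models a last layer on the client's features. The generator chooses any distribution $q$ on $\mathcal X$, and the game is

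$$\max_q\ \min_{a_k\in V_k}\ \frac1K\sum_k\Big(\mathbb E_{p_k}[-\ln f_k]+\nu\,\mathbb E_q[-\ln(1-f_k)]\Big).\tag{2}$$

Up to a constant factor, each summand is Eq. (2) of [14] with $\nu=\hat D_k/D_k$ and the pseudo-sample average replaced by its expectation. The theory in [14] uses $\nu=1$. One can also implement $\nu$ as a loss weight. Throughout, $\tau=K/\nu$.

An *equilibrium* is a saddle point of (2). Put

$$\Phi(x)=-\sum_k\ln(1-f_k(x)),\qquad U=\max_x\Phi(x).$$

The objective is linear in $q$ and convex in the logits. Hence $(q,f)$ is an equilibrium if and only if

$$\Phi=U\ \text{ on the support of }q,\qquad \mathbb E_{p_k}[(1-f_k)v]=\nu\,\mathbb E_q[f_kv]\ \text{ for all }k\text{ and }v\in V_k.\tag{3}$$

### 3.3. Domain-aware Federated Distillation

With the DaFKD weights $\alpha_k=f_k/\sum_jf_j$, the student $\hat h$ minimizes

$$\mathcal L_{KD}(h)=\mathbb E_q\sum_k\alpha_k\,t_{k,h}.\tag{4}$$

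For the logarithmic loss, this is the KL objective of [14] up to scaling and a term independent of $h$.

### 3.4. Student-aware Heads

Some condition on the heads is needed, because constant heads make every generator optimal. We call the heads *student-aware* if $t_{k,h}\in V_k$ for all $k$ and $h$. Such heads may contain any other features, and need not contain a log density ratio.

Let $\rho(K,\nu)$ be the least constant such that $R(\hat h)\le\rho(K,\nu)R^*$ for every instance with student-aware heads, every equilibrium, and every minimizer of (4).

For large student classes we use a relaxation. Call a generator and arbitrary discriminators $f_k:\mathcal X\to(0,1)$ *$\gamma$-stationary* if

$$U-\mathbb E_q\Phi\le\tau\gamma,\qquad \big|\mathbb E_{p_k}[(1-f_k)v]-\nu\,\mathbb E_q[f_kv]\big|\le\gamma\tag{5}$$

for all $k$ and all $v\in\{1\}\cup\{t_{k,h}:h\in\mathcal H\}$. The first condition says that the generator can gain at most $\gamma$ in (2). The second bounds the derivative of client $k$'s loss when a multiple of $v$ is added to its logit. Equilibria with student-aware heads are $0$-stationary.

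**Discussion.** Student-awareness is a design requirement. Sharing a feature extractor with the classifier, as in [14], does not by itself imply it.

### 3.5. Theoretical Analysis

We first determine the approximation factor. Let $\mathrm{Ent}$ denote binary entropy in nats, and define

$$\kappa(\tau)=\frac{-\ln(1-\tau)}{\tau(1-\tau)},\qquad \lambda_\nu=\max_{0<\mu<1/\nu}\Big\{\mathrm{Ent}(\mu)+\mu\ln\frac{1-\nu\mu}{\nu\mu}\Big\}.$$

**Theorem 1.** *If $\nu>K$, then $\rho(K,\nu)\le\kappa(K/\nu)$. For fixed $\tau>0$ and $K\to\infty$,*

$$\rho(K,K/\tau)=\begin{cases}\kappa(\tau)-o(1),&\tau<1,\\[2pt] (\tfrac12+o(1))\ln K,&\tau=1,\\[2pt] \Theta\big((K/\ln K)^{\tau-1}\big),&\tau>1.\end{cases}$$

*For fixed $\nu\ge1$, we have $\rho(K,\nu)=e^{(\lambda_\nu+o(1))K}$, where $e^{\lambda_1}\approx2.38$. The lower bounds need only two students, heads of dimension at most four, and teachers that are correct everywhere.*

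The proof is in Appendix C. The location of the threshold has a short explanation. By (3), the total output $\sum_kf_k$ at each pseudo sample is at least the largest single output anywhere in $\mathcal X$. Taking $v=1$ in (3) shows that this total has mean below $K/\nu$. So when $\nu>K$, no discriminator can approach $1$, and every real sample keeps weight $1-f_k\ge1-\tau$ in the moment conditions.

The next result shows that the failure below the threshold affects a constant fraction of the data. A *server rule* is any randomized rule that selects a member of $\mathcal H$ from complete descriptions of the generator, heads, discriminators and teachers.

**Theorem 2.** *Consider equilibria with student-aware heads, and let $K\to\infty$.*

*(a) Fix $\tau>0$. Along any sequence of instances with $R^*=o(1/\ln K)$,*
$$\limsup R(\hat h)\le\max\{0,\,1-1/\tau\}.$$

*(b) Fix $\tau>1$ and $b_0<1-1/\tau$. For large $K$, every server rule has expected risk at least $b_0$ at an equilibrium of some instance with correct teachers and $R^*\le K^{-\Omega(1)}$. If instead $\nu\ge1$ is fixed, this holds for every $b_0<1$, with $R^*\le e^{-\Omega(K)}$.*

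The proof is in Appendix D. In this sense the DaFKD weights are optimal, and the loss occurs during adversarial training.

We now turn to generalization. Consider binary labels, the 0–1 loss, and a class $\mathcal H$ of VC dimension $d\ge1$. Each client has a set $\mathbb D_k$ of $m$ independent samples, and the game is played on the empirical distributions. The teachers' training error is

$$\varepsilon_{\rm loc}=\frac1{Km}\sum_k\sum_{(x,y)\in\mathbb D_k}\big(1-s_k(y\mid x)\big).$$

**Theorem 3.** *Let $0<\gamma\le\frac12$ and $\tau'=(1+2\gamma)K/\nu<1$. Suppose that training returns a $\gamma$-stationary pair, and that $\hat h$ minimizes (4) on $n$ fresh samples from $q$. Then, for a universal constant $C$,*

$$\mathbb E\,\mathcal L_p(\hat h)\le\kappa(\tau')\Big[\min_{h\in\mathcal H}\mathcal L_p(h)+2\,\mathbb E\varepsilon_{\rm loc}+3\gamma+C\sqrt{\tfrac d{Km}}+C\sqrt{\tfrac dn}\Big].\tag{6}$$

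*Such a pair always exists, with logits $a_k=c_{k,0}+\sum_hc_{k,h}t_{k,h}$ satisfying $\sum_h|c_{k,h}|\le(1+\ln(1+\nu))/\gamma$.*

The proof is in Appendix E. For comparison, the student bound of FedGO [6] is

$$\mathcal L_p(h)\le\mathcal L_p(\text{ensemble})+\mathcal L_q(h,\text{ensemble})+\tfrac12d_{\bar{\mathcal H}\Delta\bar{\mathcal H}}(p,q),\tag{7}$$

where $\bar{\mathcal H}$ is the class of weighted ensembles. The first term of (7) is controlled using exact discriminators, with an estimation error governed by the local sample size $m$. The last term requires $q$ to resemble $p$.

Bound (6) has neither requirement and uses all $Km$ samples. In exchange, it requires an adversarially trained generator. Since $\kappa(\tau')=1+O(\tau')$ as $\tau'\to0$, interpolating teachers give the centralized excess-risk rate when $\nu$ and $n$ are large and $\gamma$ is small.

## 4. Examples

Our results are theoretical, so we give exact calculations in place of experiments.

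### 4.1. The Mixture Is Not the Equilibrium

Take $\nu=1$, unrestricted discriminators, and $p_k=\frac12\delta_0+\frac12\delta_k$. After minimizing over the discriminators, the derivative of (2) with respect to $q(x)$ is $\frac1K\sum_k\ln(1+p_k(x)/q(x))$. At $q=p$, this equals $\ln2$ at the shared point and $\frac1K\ln(K+1)$ at each private point. These values differ for $K\ge2$, so $p$ is not optimal.

Exact discriminators also conceal the transition. If $f_k=p_k/(p_k+\nu q)$ at an equilibrium, Jensen's inequality gives $U=\mathbb E_q\Phi\le K\ln(1+1/\nu)\le\tau$. The argument of Lemma 1 then gives a bounded factor for every fixed $\tau$.

### 4.2. A Perfect Generator Can Fail

Let $K\ge48$, let $\mathcal H$ consist of the two constant classifiers, and use the 0–1 loss.

- Twenty-four clients hold one common negative point and have constant heads.
- Every other client $k$ holds positive data with law $\frac14\delta_o+\frac34\delta_{x_k}$. Its head is spanned by $1$ and $\mathbf 1_{\{o,x_k\}}$.

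Each teacher is the constant classifier that is correct on its own data. All $t_{k,h}$ are therefore constant, and the heads are student-aware.

Set $q=p$ and take any $\nu$. Negative clients output $1/(1+\nu)$. At its optimum, a positive client outputs $1/(1+\nu P)$ on $\{o,x_k\}$, where $P=p(\{o,x_k\})\ge\frac18$, and its output tends to zero elsewhere. Its output and its odds are thus at most eight times those of a negative client.

Under either DaFKD or FedGO weights, the positive label receives weight at most $8/(8+24)=\frac14$ at each $x_k$. Since $p(o)<\frac14$, its mean weight is below $\frac12$. The student is the negative classifier, with risk $1-24/K$, whereas $R^*=24/K$.

By contrast, at every equilibrium with student-aware heads, Theorem 1 gives factors of at most $2.78$, $1.54$ and $1.18$ for $\nu=2K$, $4K$ and $10K$.

## 5. Conclusion

With finite-capacity, student-aware discriminators, domain-aware distillation has a threshold at $K$ pseudo samples per real sample. Above it, the adversarial equilibrium yields a near-optimal student under arbitrary heterogeneity. Below it, the equilibrium can fail to reveal which student is good. Our results concern exact and approximate equilibria. Convergence of neural training to such points, and the effect of partial participation, remain open.

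## A. Consequences of Equilibrium

Write $u_k=-\ln(1-f_k)$ and $S=\sum_kf_k$, and define

$$G(U)=\frac{Ue^U}{1-e^{-U}},\qquad \psi(c)=c\ln\frac{1-c}{c}.$$

The function $G$ is increasing, and $1\le u/(1-e^{-u})\le1+u$ for $u>0$. The function $\psi$ is concave on $(0,1)$, because $\psi'(c)=\ln\frac{1-c}c-\frac1{1-c}$ is decreasing.

**Lemma 1.** *At a $\gamma$-stationary pair, $1-e^{-U}\le\tau(1+2\gamma)$. If $\mathcal L_{KD}(\hat h)\le\min_h\mathcal L_{KD}(h)+\xi$, then*

$$R(\hat h)\le G(U)\big(R^*+3\gamma+(1+2\gamma)\xi\big).$$

*Proof.* By concavity and the inequality $\prod_k(1-f_k)\ge1-S$, at every point

$$\frac\Phi U(1-e^{-U})\le1-e^{-\Phi}\le S\le\Phi\le U.\tag{8}$$

Take either $v_k=1$ for all $k$, or $v_k=t_{k,h}$ for all $k$. Put

$$N=\mathbb E_q\sum_k\alpha_kv_k,\qquad W=\frac1K\sum_k\mathbb E_{p_k}[(1-f_k)v_k].$$

By (5), $\mathbb E_q\sum_kf_kv_k$ is within $\tau\gamma$ of $\tau W$. By (8), it is at most $UN$. Since $\sum_k\alpha_kv_k\le1$, (8) and (5) also give

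$$N\le\mathbb E_q\Big[\frac\Phi U\sum_k\alpha_kv_k\Big]+\mathbb E_q\Big[1-\frac\Phi U\Big]\le\frac{\mathbb E_q\sum_kf_kv_k}{1-e^{-U}}+\frac{\tau\gamma}U.$$

Consequently,

$$\tau(W-\gamma)\le UN,\qquad(1-e^{-U})N\le\tau(W+2\gamma).\tag{9}$$

For $v_k=1$ we have $N=1$ and $W\le1$, which proves the first claim.

For $v_k=t_{k,h}$ we have $N=\mathcal L_{KD}(h)$. Also $e^{-U}R(h)\le W\le R(h)$, because $u_k\le U$ everywhere. Apply the first inequality of (9) to $\hat h$ and the second to a minimizer of $R$:

$$R(\hat h)\le e^U\gamma+G(U)(R^*+2\gamma)+G(U)\frac{1-e^{-U}}\tau\,\xi.$$

The first claim and $e^U\le G(U)$ finish the proof. ∎

**Lemma 2.** *At an equilibrium, let $s=S-\max_kf_k$, $\bar S=\mathbb E_qS$ and $\bar s=\mathbb E_qs$. Then $1-e^{-U}\le\bar S<\tau$, and*

$$U\le\mathbb E_q\sum_k\mathrm{Ent}(f_k)+\tau\psi(\bar S/\tau),\tag{10}$$

$$U\le\bar s\ln K+\tau\ln(\tau-\bar S)+3,\tag{11}$$

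$$\bar s\le\bar S-1+e^{-U}+\frac{4\bar s}{1+U}.\tag{12}$$

*Proof.* Taking $v=1$ in (3) gives

$$\frac{\bar S}\tau=\frac1K\sum_k\mathbb E_{p_k}[1-f_k]<1.\tag{13}$$

The lower bound on $\bar S$ follows from (8).

Next take $v=a_k$. Since $(1-f_k)a_k=\psi(1-f_k)$, Jensen's inequality and (13) give $\mathbb E_q\sum_kf_ka_k\le\tau\psi(\bar S/\tau)$. The identity $u_k=\mathrm{Ent}(f_k)+f_ka_k$ then proves (10).

For (11), bound the entropy of the largest output by $\ln2$. By $\mathrm{Ent}(f)\le f\ln(e/f)$ and concavity, the other outputs contribute at most $s\ln(eK/s)\le s\ln K+1$. Moreover, with $\delta=\tau-\bar S$,

$$\tau\psi(\bar S/\tau)=\tau\ln\delta-\delta\ln\delta-\bar S\ln\bar S\le\tau\ln\delta+1.$$

Substituting these bounds into (10) gives (11).

For (12), fix a point in the support of $q$ and let $u=\max_ku_k$. Since $s=S-1+e^{-u}$, it suffices to show that $e^{-u}\le e^{-U}+4s/(1+U)$.

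- If $s\le\frac12$, every output other than the largest satisfies $u_k\le2f_k$. Hence $e^{-u}\le e^{2s-U}\le e^{-U}(1+4s)$, and $e^{-U}\le1/(1+U)$ gives the claim.
- If $s>\frac12$, summing $u_k\le f_k(1+u)$ over the other outputs gives $1+U\le(1+s)(1+u)$. Hence $e^{-u}\le1/(1+u)\le3s/(1+U)$. ∎

## B. Constructing Equilibria

Let $[\beta,\mu]_k\in(0,1)^K$ have entry $\beta$ in position $k$ and $\mu$ elsewhere. Given $\beta$, $\mu$ and a small $\eta>0$, define $U$, $\phi$ and $\pi$ by

$$e^{-U}=(1-\beta)(1-\mu)^{K-1}=(1-\phi)^K=(1-\pi)(1-\eta)^{K-1}.$$

We require $\eta\le\pi$. For each $k$, create the following points with prescribed discriminator outputs.

| Point | Outputs $(f_1,\dots,f_K)$ | Mass under $q$ | Mass under $p_k$ |
|---|---|---|---|
| $g^0_k$ | $[\beta,\mu]_k$ | $z_0/K$ | $0$ |
| $g^1_k$ | $[\phi,\phi]_k$ | $z_1/K$ | $0$ |
| $g^2_k$ | $[\pi,\eta]_k$ | $z_2/K$ | $0$ |
| $r^1_k$ | $[\pi,\eta]_k$ | $0$ | $b$ |
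| $r^2_k$ | $[\eta,\eta]_k$ | $0$ | $\varepsilon$ |
| two further points | $[1-Z,\eta]_k$ | $0$ | $1-b-\varepsilon$ in total |

Here $(z_0,z_1,z_2)$ is a probability vector and $b+\varepsilon<1$. The last row follows the law of a two-valued random variable $Z\in[1-\pi,1)$. All points have $\Phi\le U$, with equality on the generated points, so the first condition of (3) holds.

Let $S_j=\sum_if_i$ and $A_j=\sum_if_i\operatorname{logit}f_i$, evaluated at $g^j_k$. These numbers do not depend on $k$. Define

$$c=\frac{\frac1\tau\sum_jz_jS_j-b(1-\pi)-\varepsilon(1-\eta)}{1-b-\varepsilon},\qquad w=\frac{\frac1\tau\sum_jz_jA_j-b\,\psi(1-\pi)-\varepsilon\,\psi(1-\eta)}{1-b-\varepsilon}.$$

**Lemma 3.** *If $1-\pi<c<1$ and $w<\psi(c)$, then $Z$ can be chosen so that the moment equations in (3) hold for $v=1$ and $v=a_k$, for every $k$.*

*Proof.* By symmetry, the points of type $g^j$ contribute $z_jS_j/\tau$ to $\nu\mathbb E_qf_k$ and $z_jA_j/\tau$ to $\nu\mathbb E_q[f_ka_k]$. The two equations therefore say that $\mathbb EZ=c$ and $\mathbb E\psi(Z)=w$.

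Let $Z$ have mean $c$ and take the values $1-\pi$ and $c'\in[c,1)$. Then $\mathbb E\psi(Z)$ is continuous in $c'$, equals $\psi(c)$ at $c'=c$, and tends to $-\infty$ as $c'\to1$. Hence it takes the value $w$. ∎

In all applications, the teachers are correct everywhere and $t_{k,h}$ is the indicator of an error set of $h$. This is realized by the 0–1 loss. It is also realized by the logarithmic loss, if $h$ gives the correct label probability $e^{-1}$ on that set and $1$ elsewhere.

We set $V_k=\operatorname{span}(\{1,a_k\}\cup\{t_{k,h}\}_h)$. Once Lemma 3 applies, only the equations for $v=t_{k,h}$ remain to be checked.

## C. Proof of Theorem 1

**Upper bounds.** Lemma 1 gives $R(\hat h)\le G(U)R^*$, so it suffices to bound $U$.

*Case $\tau<1$.* We have $1-e^{-U}\le\tau$, and hence $G(U)\le G(-\ln(1-\tau))=\kappa(\tau)$.

*Case $\tau=1$.* Since $\bar S<1$, inequality (12) gives $\bar s\le e^{-U}\frac{U+1}{U-3}$ for $U>3$. Since $1-\bar S\le e^{-U}$, inequality (11) gives $2U-3\le\bar s\ln K$. Therefore

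$$Ue^U\le\frac{U(U+1)}{(2U-3)(U-3)}\ln K.$$

Along sequences with $U\to\infty$, this yields $G(U)\le(\frac12+o(1))\ln K$. Along sequences with bounded $U$, $G(U)$ is bounded.

*Case $\tau>1$.* We may assume $U\ge\frac{\tau-1}2\ln K$, since otherwise $G(U)$ already satisfies the bound. As $\bar s<\tau$, inequality (12) gives $\bar s\le\bar S-1+O(1/\ln K)$. With $\delta=\tau-\bar S$, inequality (11) becomes

$$U\le(\tau-1-\delta)\ln K+\tau\ln\delta+O(1)\le(\tau-1)\ln K-\tau\ln\ln K+O(1),$$

where the last step maximizes over $\delta$. Thus $G(U)\le(1+U)e^U=O((K/\ln K)^{\tau-1})$.

*Fixed $\nu$.* Apply Jensen's inequality to the entropy in (10), with $\mu=\bar S/K$. This gives $U\le K\lambda_\nu$, so $G(U)\le(1+K\lambda_\nu)e^{K\lambda_\nu}$.

**Lower bounds.** In the notation of Appendix B, call $(\beta,\mu)$ *admissible* if

$$e^{-U}<S_0/\tau<1,\qquad A_0<S_0\ln\frac{\tau-S_0}{S_0}.\tag{14}$$

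We claim that every admissible pair gives

$$\rho(K,\nu)\ge G_K(U):=\frac{e^U\,K(1-e^{-U/K})}{1-e^{-U}}.\tag{15}$$

For $j=1,2$, let $h_j$ err exactly on the points of types $g^j$ and $r^j$. Set

$$z_1=\frac{\tau b(1-\pi)}{S_1},\qquad z_2=\frac{\tau\varepsilon(1-\eta)}{S_2},\qquad z_0=1-z_1-z_2.$$

The first two identities are exactly the moment equations for $t_{k,h_1}$ and $t_{k,h_2}$.

Fix $\eta$ small enough that $\eta\le\pi$ and $1-\pi<S_0/\tau$. Let $b,\varepsilon\to0$ with any fixed ratio

$$\frac b\varepsilon<\frac{(1-\eta)S_1}{(1-\pi)S_2}.$$

Then $(c,w)\to(S_0/\tau,A_0/\tau)$. By (14), Lemma 3 eventually applies, and we obtain an equilibrium.

We have $\mathcal L_{KD}(h_1)=z_1<z_2=\mathcal L_{KD}(h_2)$, so the student is $h_1$. Its risk is $b$, while $R(h_2)=\varepsilon$. Letting $\eta\to0$ proves (15).

Note that $G_K(U)\ge e^U$, and that $G_K(U)\sim G(U)$ when $U=o(K)$. It remains to choose admissible pairs. In the first three cases, put $\mu=\sigma/(K-1)$, so that

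$$S_0=\beta+\sigma,\qquad A_0=\beta\operatorname{logit}\beta+\sigma\operatorname{logit}\mu,\qquad U=-\ln(1-\beta)+\sigma+o(1).$$

*Case $\tau<1$.* Fix a small $\sigma>0$ and take $\beta=\tau-2\sigma$. Then $e^{-U}\le1-\tau+2\sigma<1-\sigma/\tau=S_0/\tau$ and $A_0\to-\infty$. So (14) holds for large $K$. Letting $K\to\infty$ and then $\sigma\to0$ in (15) gives $\kappa(\tau)$.

*Case $\tau=1$.* Fix $r>r'>2$, and take

$$1-\beta=\frac{r\ln\ln K}{\ln K},\qquad\sigma=\frac{r'\ln\ln K}{\ln K}.$$

Then $S_0$ tends to $1$ from below and $e^{-U}\to0$. The two sides of the last inequality in (14) are $(1-r'+o(1))\ln\ln K$ and $(-1+o(1))\ln\ln K$, so the pair is admissible for large $K$. We get $G_K(U)\sim(\ln K)/r$. Now let $r\downarrow2$.

*Case $\tau>1$.* Take $\sigma=\tau-1-1/\ln K$ and

$$\operatorname{logit}\beta=(\tau-1)\ln K-\tau\ln\ln K-M.$$

Then $S_0\to\tau$, $\tau-S_0\ge1/\ln K$ and $e^{-U}\to0$. The right side of the last inequality in (14) is at least $-\tau\ln(\tau\ln K)$. Its left side is at most $-\tau\ln\ln K-M+O(1)$, with the $O(1)$ term independent of $M$. A large constant $M$ therefore makes the pair admissible. Since $U=\operatorname{logit}\beta+O(1)$, we get $G_K(U)=\Omega((K/\ln K)^{\tau-1})$.

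*Fixed $\nu$.* Let $\mu$ attain $\lambda_\nu$. The derivative of the objective tends to $+\infty$ and $-\infty$ at the two endpoints, so $\mu$ is interior and the derivative vanishes there. This gives

$$\theta^*:=\mu\ln\frac{(1-\mu)(1-\nu\mu)}{\nu\mu^2}=\frac\mu{1-\nu\mu}>0.$$

Take $\operatorname{logit}\beta=\theta K$ with $0<\theta<\theta^*$. Then $S_0/\tau\to\nu\mu\in(0,1)$, $e^{-U}\to0$ and $A_0/K\to\theta+\mu\operatorname{logit}\mu$. Hence (14) holds for large $K$. Finally, $U/K\to\theta-\ln(1-\mu)$, which tends to $\lambda_\nu$ as $\theta\uparrow\theta^*$. ∎

## D. Proof of Theorem 2

**(a)** Apply (9) with $\gamma=0$ to $\hat h$ and to a minimizer of $R$. This gives

$$\frac1K\sum_k\mathbb E_{p_k}[(1-f_k)t_{k,\hat h}]\le\frac{U}{1-e^{-U}}R^*\le(1+U)R^*.$$

By (13), the remaining part of $R(\hat h)$ is at most $\frac1K\sum_k\mathbb E_{p_k}f_k=1-\bar S/\tau$. Thus

$$R(\hat h)\le(1+U)R^*+1-\frac{1-e^{-U}}\tau.$$

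By (11), $U=O(\ln K)$, so the first term tends to zero. This proves the claim along subsequences with $U\to\infty$. Along subsequences with bounded $U$, we have $R(\hat h)\le G(U)R^*\to0$.

**(b)** Choose $b>\max\{b_0,0\}$ within the stated range, and an integer $M$ with $b(1-1/M)\ge b_0$. In Appendix B, take

$$\eta=\frac1K,\qquad\varepsilon=\frac{b(1-\pi)}{1-\eta},\qquad z_1=\frac{\tau b(1-\pi)}{S_1},\qquad z_2=0,\qquad z_0=1-z_1.\tag{16}$$

Then $1-\pi\le e^{1-U}$. We first check that Lemma 3 applies for large $K$.

- For fixed $\tau>1$, choose $\sigma>0$ with $1+\sigma<\tau(1-b)$. Put $\mu=\sigma/(K-1)$ and $\beta=1-K^{-\sigma/2}$. Then $1-\pi$, $\varepsilon$ and $z_1$ are $O(K^{-\sigma/2})$. Also $S_1$, $A_1$ and $\psi(1-\eta)$ are $O(\ln^2K)$, while $A_0=-\frac\sigma2\ln K+O(1)$. Hence $c\to\frac{1+\sigma}{\tau(1-b)}\in(0,1)$ and $w\to-\infty$.
- For fixed $\nu$, take a constant $\beta=\mu<\frac12$ with $c_\infty=\nu\mu/(1-b)<\frac12$. Then $1-\pi$, $\varepsilon$ and $z_1$ are $e^{-\Omega(K)}$. Hence $c\to c_\infty$ and $w\to c_\infty\operatorname{logit}\mu<0<\psi(c_\infty)$.

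Now replace each of $r^1_k$ and $r^2_k$ by $M$ copies with the same outputs. For $i=1,\dots,M$, let student $h_i$ err exactly on:

- all points of type $g^1$;
- every copy of each $r^1_k$ except the $i$-th;
- the $i$-th copy of each $r^2_k$.

In instance $j$, each client puts its masses $b$ and $\varepsilon$ on the $j$-th copies. Then $\mathbb E_{p_k}[(1-f_k)t_{k,h_i}]$ equals $b(1-\pi)$ for $i\ne j$, and $\varepsilon(1-\eta)$ for $i=j$. By (16), both equal $z_1S_1/\tau=\nu\mathbb E_q[f_kt_{k,h_i}]$.

The same pair $(q,f)$ is therefore an equilibrium in all $M$ instances, and the server receives identical information in each. Some $h_j$ is selected with probability at most $1/M$. In instance $j$, that student has risk $\varepsilon$ and every other student has risk $b$. The expected risk is at least $b(1-1/M)\ge b_0$. ∎

## E. Proof of Theorem 3

**Generalization.** Let $\hat R$ be (1) for the empirical distributions, and let $\mathcal L_{\hat p}$ be the pooled training error. Since $|t_{k,h}(x)-\ell(h(x),y)|\le1-s_k(y\mid x)$, we have $|\hat R(h)-\mathcal L_{\hat p}(h)|\le\varepsilon_{\rm loc}$ for all $h$.

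Let $h^*$ minimize $\mathcal L_p$, and put

$$\Delta=\max_h|\mathcal L_p(h)-\mathcal L_{\hat p}(h)|,\qquad\xi=\mathcal L_{KD}(\hat h)-\min_h\mathcal L_{KD}(h).$$

Apply Lemma 1 to the empirical distributions. It gives $G(U)\le\kappa(\tau')$, and therefore

$$\mathcal L_p(\hat h)\le\kappa(\tau')\big(\mathcal L_{\hat p}(h^*)+\varepsilon_{\rm loc}+3\gamma+2\xi\big)+\varepsilon_{\rm loc}+\Delta.$$

On any $N$ points, a binary class of VC dimension $d$ has Rademacher average $O(\sqrt{d/N})$ [13, Section 8.3]. Symmetrization requires only independent samples, so $\mathbb E\Delta=O(\sqrt{d/(Km)})$.

Now condition on the training stage. The integrand of (4) is $\bar y(x)+(1-2\bar y(x))h(x)$, where $\bar y=\sum_k\alpha_ks_k(1\mid\cdot)$ takes values in $[0,1]$. Symmetrization and contraction give $\mathbb E\xi=O(\sqrt{d/n})$.

Taking expectations, with $\mathbb E\mathcal L_{\hat p}(h^*)=\mathcal L_p(h^*)$ and $\kappa\ge1$, proves (6).

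**Existence.** Use heads of the stated form, and add the penalty $\gamma\sum_h|c_{k,h}|$ to client $k$'s loss. For every $q$, the constant output $1/(1+\nu)$ has loss

$$L_0=\ln(1+\nu)+\nu\ln(1+1/\nu)\le1+\ln(1+\nu).$$

Any logit with penalized loss at most $L_0$ satisfies $\sum_h|c_{k,h}|\le L_0/\gamma$. Its bias is also bounded independently of $q$, because under this constraint the loss diverges uniformly as $|c_{k,0}|\to\infty$.

Restrict the coefficients to a compact convex set containing all such logits. The penalized objective is continuous, convex in the coefficients and linear in $q$. By the minimax theorem for compact convex sets [12], it has a saddle point. The logits at this point are also unrestricted minimizers, by the choice of the set.

The generator is an exact best response, which gives the first condition of (5). Subgradient optimality in $c_{k,0}$ and in each $c_{k,h}$ gives the second. ∎
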